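# Observation Subset Selection with False Positives in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests that raise false alarms are hard to choose among, because a positive result no longer settles the decision. We study budgeted selection of tests for finding a true variable in a Boolean *Bayesian network* (BN). For a tree with $n$ variables and false positive rates at most $\zeta_{max}$, Radovilsky and Shimony obtained additive error $\epsilon+n\zeta_{max}$, in time whose exponent grows with the branching factor.

We remove the term $n\zeta_{max}$. Our deterministic algorithm has error $\epsilon$ and runs in time $n^{1+o(1)}$ on every network of bounded treewidth, provided that $1/\epsilon\le(\log n)^\alpha$ and $n\zeta_{max}\le 2^{(\log n)^\alpha}$, for a constant $\alpha>0$. Under the *exponential time hypothesis* (ETH), this accuracy is the best possible in polynomial time, up to the value of $\alpha$.

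## 1 Introduction

Consider a diagnostic system that buys a batch of noisy tests, reads their results, and then names the hypothesis most likely to be true. Choosing the batch under a budget, so as to maximize the chance that the named hypothesis is true, is the *Boolean observation subset selection* (BOSS) problem of Radovilsky and Shimony [12]. For a tree with branching factor $c$ and height $h$, their Theorem 2 gives additive error $\epsilon+n\zeta_{max}$ in time $O(n^{2c+1}hc/\epsilon^{2c+2})$. The term $n\zeta_{max}$ comes from treating every positive result as a certain success. No refinement of their grids reduces it, and the guarantee is empty once $n\zeta_{max}\ge1$.

To remove this term one must account for all patterns of positive results. A subtree is then described by a distribution, instead of a few probabilities. Rounding such a description finely enough to absorb $n$ separate errors leads to tables of superpolynomial size. We show that a far coarser rounding suffices. Its precision depends on $\log n$ and on a bound $\Lambda$ on the expected number of false alarms (Section 3).

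In this paper we obtain error $\epsilon$, with no further term, in time

$$n\cdot 2^{(\epsilon^{-1}\log(\Lambda\log n))^{O(1)}}$$

on all networks of bounded treewidth, including trees of any degree (Section 4.2). In the setting of [12] one may take $\Lambda=\max\{2,\lceil n\zeta_{max}\rceil\}$. For fixed $\epsilon$, the time is almost linear throughout the range where the earlier guarantee is meaningful, and well beyond it. We also recover the earlier guarantee itself in time $n(\epsilon^{-1}\log n)^{O(1)}$. Finally, the term $n\zeta_{max}$ cannot be removed in time polynomial in $n$ and $1/\epsilon$ unless P = NP (Section 4.1).

## 2 Background

*Local compilation* [16] computes a performance profile for each subtree of a composite system from the profiles of its children. In the version of [12], called RLC, a node holds a *reachable performance profile* (RPP), which is a table of partial solutions. The method *Compose* combines entries of the children, and *Purge* keeps a cheapest entry from each class of nearly equivalent ones. We retain this scheme and change the entries, the equivalence and the error analysis.

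We use one structural result [1, 2]. For fixed $w$, given an $n$-vertex graph of treewidth at most $w$, one can compute in linear time a rooted binary tree decomposition with $O(n)$ nodes, height $O(\log n)$ and width at most $3w+2$. Shallow decompositions were applied to Gaussian subset selection in [10].

Several other lines of work are related. Krause and Guestrin [7] optimize additive rewards on chains, and prove $NP^{PP}$-hardness for discrete polytrees. Greedy guarantees rely on submodularity, which fails in general for selection problems [15]. For a given number of independent, exactly observed variables, Segev and Singla [14] give an efficient approximation scheme for the expected maximum. The scheme of [11] for influence diagrams requires each decision to see a bounded amount of information, whereas our decision sees every test. The algorithms of [4, 5] compress likelihood vectors to evaluate a total variation distance, but do not optimize over subsets. We know of no work that removes the term $n\zeta_{max}$ in polynomial time.

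From Li and Deshpande [9] we borrow the idea of approximating a utility by a short sum of products and running a dynamic program on the rounded terms. We also use Carathéodory's theorem, the Margulis–Russo derivative formula [13], and nested nets as in [8]. Our main addition is a discount on positive results, which bounds the combined influence of arbitrarily many disjoint subtrees.

## 3 Local Compilation of Discounted Summaries

This section works with an out-tree BN of height $h\ge1$ with $n_0$ leaves, in which every internal node has two children. Node $s$ carries a variable $Z_s\in\{1,\dots,q\}$, where $q$ is a constant. The root has distribution $\pi$, and $M_s$ is the transition matrix from the parent of $s$ to $s$.

Fix positive integers $r,k,m$ and a *discount* $\gamma\in(0,1]$, and put

$$\delta=\frac{\gamma}{113\,kqhr}.$$

We write $\|x\|$ for the $\ell_1$ norm and $x\circ y$ for the entrywise product. Quotients and inequalities of vectors are entrywise, with $0/0=0$. Logarithms are binary unless a base is shown.

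**Definition 3.1** (Summary). *A summary is a finite set of outcomes. One outcome, denoted $0$, is called silent, and the others are alarms. Each outcome $\omega$ has a likelihood vector $v_\omega\in[0,1]^q$ and a finite list $\mathcal L_\omega$ of vectors in $[0,1]^q$, called forecasts. With $u=\mathbf 1-v_0$, we require*

$$|\mathcal L_0|\le m,\qquad \sum_{\omega\ne0}v_\omega\le(1-\gamma)u. \tag{1}$$

In the application, a forecast gives the probability of one hypothesis for each value of $Z_s$.

Let $Q_1,Q_2$ be summaries at the children $s_1,s_2$ of a node. A *selection* $N$ is a set of at most $m$ positions in the concatenation of their silent lists. The outcomes of $Compose(Q_1,Q_2,N)$ are the pairs $(\omega_1,\omega_2)$, with likelihood $(M_{s_1}v_{\omega_1})\circ(M_{s_2}v_{\omega_2})$. The list of a pair consists of the *lifts*

$$\frac{M_{s_j}(v_{\omega_j}\circ\ell)}{M_{s_j}v_{\omega_j}},\qquad \ell\in\mathcal L_{\omega_j},\ j=1,2. \tag{2}$$

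The silent outcome is $(0,0)$, and in its list only the positions in $N$ are kept. Condition (1) is preserved. Indeed, if $u_j'$ is the image under $M_{s_j}$ of the vector $u$ of $Q_j$, the alarm likelihoods sum to at most $(1-\gamma)(u_1'+u_2'-u_1'\circ u_2')=(1-\gamma)u$.

For thresholds $t\in\{1/r,2/r,\dots,1\}$ define

$$\sigma_t(p)=\frac1{1+\left(\frac{1+p}{1+t}\right)^k},\qquad g_t(p_1,\dots,p_j)=\prod_i\sigma_t(p_i),\qquad \bar g=\frac1r\sum_tg_t .$$

The function $\bar g$ is a smooth substitute for $1-\max_ip_i$. For a list $\mathcal L$ and a nonzero $x\ge0$, let

$$G_{t,\mathcal L}(x)=\prod_{\ell\in\mathcal L}\sigma_t\!\left(\frac{\langle\ell,x\rangle}{\sum_zx_z}\right),\qquad \Theta_{t,\mathcal L}(x)=\|x\|\,G_{t,\mathcal L}(x),$$

and let $\Theta_{t,\mathcal L}(0)=0$.

**Definition 3.2** (Loss). *The loss of a summary $Q$ at the root is $L(Q)=\frac1r\sum_t\sum_\omega\Theta_{t,\mathcal L_\omega}(\pi\circ v_\omega)$.*

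A *cut* is a set of nodes that meets each root-to-leaf path once. Place summaries on a cut, fix selections above it, and compose up to the root. The resulting loss is the expected payment in the following *cut experiment*.

1. Draw all the variables $Z_s$.
2. Independently, each cut node $s$ emits outcome $\omega$ with probability $v_\omega(Z_s)$. With the remaining probability it *stops*. By (1), this probability is at least $\gamma u(Z_s)$.
3. If any node stops, pay zero. Otherwise pay $\bar g$ applied to the numbers $\mathbb E[\ell(Z_s)\mid\text{all emitted outcomes}]$, where $\ell$ runs over the emitted forecasts that survive the selections.

To see this, induct upwards. At a node $s'$ above the cut, the composed likelihood at $z$ is the probability of the outcomes below $s'$, given $Z_{s'}=z$. By Bayes' rule, the iterated lift (2) of $\ell$ is the expectation of $\ell(Z_s)$ given these outcomes and $Z_{s'}=z$, whenever that likelihood is positive.

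All forecasts of an alarm survive. Which positions of a silent list survive depends only on which cut nodes are silent.

**Lemma 1** (Smoothness). *The following hold for lists of any length.*

*(a) The function $g_t$ is $k$-Lipschitz in the maximum norm, and $\Theta_{t,\mathcal L}$ is $(k+1)$-Lipschitz in the $\ell_1$ norm.*

*(b) There are an index set $J$ of size $O((k\log^2(1/\delta))^q)$, functions $\chi_j:[\delta,2]^q\to[0,1]$, and coefficients $c_j(t,\mathcal L,a)\in[-1,1]$ such that*

$$\Big|G_{t,\mathcal L}(a\circ x)-\sum_{j\in J}c_j(t,\mathcal L,a)\chi_j(x)\Big|\le\delta\qquad\text{for all }a,x\in[\delta,2]^q .$$

*The coefficients can be computed in $(|\mathcal L|+1)|J|^{O(1)}$ operations.*

*Proof.* (a) We have $|\sigma_t'|\le k(1-\sigma_t)$ on $[0,1]$. Hence

$$\sum_i|\partial_ig_t|\le k\sum_i(1-\sigma_t(p_i))\prod_{j\ne i}\sigma_t(p_j)\le k,$$

since the last sum is the probability that exactly one of several independent events fails. With $p_i=\langle\ell_i,x\rangle/\|x\|$, the derivative of $\Theta_{t,\mathcal L}$ in $x_z$ is $g_t+\sum_i(\ell_i(z)-p_i)\,\partial_ig_t$. Its absolute value is at most $1+k$.

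(b) Cover $[\delta,2]^q$ by disjoint boxes $\prod_z[y_z,(1+\frac1{4k})y_z)$, where each $y_z$ is $\delta$ times a power of $1+\frac1{4k}$. There are $O((k\log(1/\delta))^q)$ boxes. Fix one, and put $\xi_z=2k(x_z-y_z)/y_z$, so that $0\le\xi_z<1/2$ on the box.

On the complex polydisc $|\xi_z|\le1$ we have $|\arg x_z|\le\arcsin\frac1{2k}<\frac\pi{4k}$. For each forecast $\ell$, the quantity

$$1+p=\frac{\sum_z(1+\ell(z))a_zx_z}{\sum_za_zx_z}$$

is therefore well defined, and its argument is less than $\frac\pi{2k}$ in absolute value. Its $k$-th power has positive real part, so $|\sigma_t(p)|\le1$. Thus $G_{t,\mathcal L}(a\circ x)$ is holomorphic and bounded by 1 on the polydisc. By Cauchy's estimate, its Taylor coefficients in $\xi$ lie in $[-1,1]$.

Keep the monomials whose exponents are all below $D=\lceil\log(q2^q/\delta)\rceil$. On the box, the others contribute at most $q2^{q-D}\le\delta$. Let the $\chi_j$ be the kept monomials multiplied by the indicators of their boxes. The coefficients are obtained by arithmetic on truncated power series. ∎

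We now define the equivalence used by *Purge*. For a summary, let $\bar u(z)$ be the least integer power of 2 that is at least $\max\{u(z),1/n_0\}$. Then

$$u\le\bar u\le2u+(2/n_0)\mathbf 1. \tag{3}$$

For a nonzero $x\ge0$ write $\hat x=x/\|x\|+\delta\mathbf 1\in[\delta,2]^q$. Alarms with zero likelihood are discarded. For any other alarm put $a_\omega=v_\omega/\bar u$, and define

$$\phi_{t,z,i,j}(\omega)=\|a_\omega\|\;\hat a_\omega(z)\;\chi_i(\hat a_\omega)\;c_j(t,\mathcal L_\omega,\hat a_\omega),\qquad \Phi=\sum_{\omega\ne0}\phi(\omega).$$

By (1) and (3), $\sum_{\omega\neq0}\|a_\omega\|\le q$. So $\Phi$ has $rq|J|^2$ coordinates, all in $[-2q,2q]$.

**Definition 3.3** (Signature). *The signature of a summary consists of $\bar u$, the vector $\lfloor u/(\delta\bar u)\rfloor$, the ordered list $(\lfloor\ell/\delta\rfloor)_{\ell\in\mathcal L_0}$, and the vector $\lfloor|J|^2\Phi/\delta\rfloor$.*

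The next lemma is the central step. Its bound does not depend on the size of the cut.

**Lemma 2** (Simultaneous replacement). *Replace every summary $Q_s$ on a cut by a summary $Q_s'$ with the same signature, keeping the selections above the cut. The loss changes by at most $1/(hr)$.*

*Proof.* First replace the silent forecasts of each $Q_s$ by those of $Q'_s$. This preserves signatures and the distribution of outcomes. It moves each argument of $\bar g$ by at most $\delta$, so it changes the loss by at most $k\delta$. From now on the silent lists agree.

*One node.* Fix a cut node $s$ and arbitrary summaries at the other cut nodes. Fix a threshold $t$ and a tuple $\omega'$ of outcomes emitted by the other nodes. Put $f(z)=\Pr(Z_s=z,\omega')$ and $b=\bar u\circ f$. We may assume $b\ne0$.

Given $Z_s$, the outcome at $s$ is independent of everything else. The contribution of $\omega'$ to the expectation of $g_t$ is therefore

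$$\Theta_{t,\mathcal K_0}(v_0\circ f)+\sum_{\omega\ne0}\Theta_{t,\mathcal L_\omega\mathcal K}(a_\omega\circ b). \tag{4}$$

Here $\mathcal L_\omega\mathcal K$ is a concatenation. The list $\mathcal K$ holds the vectors $z\mapsto\mathbb E[\ell(Z_{s'})\mid Z_s=z,\omega']$ for the forecasts $\ell$ of other nodes $s'$ that survive when $s$ emits an alarm. The list $\mathcal K_0$ is the corresponding list when $s$ is silent, together with the surviving silent forecasts of $s$. The objects $f,b,\mathcal K,\mathcal K_0$ are the same for $Q_s$ and $Q'_s$.

The two silent likelihoods differ by at most $\delta\bar u$. By Lemma 1(a), the first term of (4) changes by at most $(k+1)\delta\|b\|$.

Consider an alarm, and write $a=a_\omega$. The vector $\hat a\circ\hat b$ is within $2\delta+q\delta^2\le3\delta$ of $(a\circ b)/(\|a\|\|b\|)$ in the $\ell_1$ norm. By homogeneity and Lemma 1(a), its term in (4) is within $3(k+1)\delta\|a\|\|b\|$ of

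$$\|a\|\|b\|\,\langle\hat a,\hat b\rangle\;G_{t,\mathcal L_\omega}(\hat a\circ\hat b)\;G_{t,\mathcal K}(\hat b\circ\hat a).$$

Apply Lemma 1(b) to the first factor $G$ with variable $\hat b$, and to the second with variable $\hat a$. Since $\langle\hat a,\hat b\rangle\le2$, this costs at most a further $6\delta\|a\|\|b\|$. The result is

$$\sum_{z,i,j}\phi_{t,z,i,j}(\omega)\,\psi_{z,i,j},\qquad \psi_{z,i,j}=\|b\|\;\hat b(z)\;c_i(t,\mathcal K,\hat b)\;\chi_j(\hat b).$$

So the sum over alarms in (4) is within $(3k+9)q\delta\|b\|$ of $\sum_{z,i,j}\Phi_{t,z,i,j}\psi_{z,i,j}$.

The vectors $\Phi$ of $Q_s$ and $Q_s'$ differ by at most $\delta/|J|^2$ in each coordinate, and $\|\psi\|\le2|J|^2\|b\|$. Altogether, (4) changes by at most

$$\big(k+1+2(3k+9)q+2\big)\delta\|b\|\le28kq\delta\|b\|.$$

Average over $t$ and sum over $\omega'$. Replacing $Q_s$ by $Q'_s$ changes the loss by at most

$$28kq\delta\;\mathbb E\big[\bar u(Z_s)\,\mathbf 1\{\text{no other node stops}\}\big]\le28kq\delta\Big(\frac2\gamma\Pr(\text{only }s\text{ stops})+\frac2{n_0}\Big). \tag{5}$$

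The inequality uses (3) and the lower bound $\gamma u(Z_s)$ on the stopping probability. It holds with either of the two summaries placed at $s$.

*All nodes.* For a subset $S$ of the cut, let $L_S$ be the loss when $Q'_s$ is used for $s\in S$ and $Q_s$ elsewhere. Let $S$ contain each cut node independently with probability $x$, and put $\Psi(x)=\mathbb E L_S$. Differentiating this polynomial gives

$$\Psi'(x)=\mathbb E\sum_s\big(L_{S\cup\{s\}}-L_{S\setminus\{s\}}\big).$$

For fixed $S$, bound every term by (5), with all probabilities taken in the single experiment defined by $S$. The events "only $s$ stops" are disjoint, and the cut has at most $n_0$ nodes. Hence $|\Psi'(x)|\le28kq\delta(2/\gamma+2)$.

Integrating over $[0,1]$ and adding the initial $k\delta$ bounds the total change by $113kq\delta/\gamma=1/(hr)$. ∎

**Lemma 3** (Error of local compilation). *Suppose that every node $s$ has a summary $Q_s$, and that at each internal node $Q_s$ has the signature of $Compose(Q_{s_1},Q_{s_2},N_s)$. Then the loss of the root summary is within $1/r$ of the loss obtained by composing the leaf summaries exactly, with the selections $N_s$.*

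*Proof.* Consider the cut formed by the nodes of depth $d$ and the leaves of smaller depth. Let $L_d$ be the loss obtained by placing the $Q_s$ on this cut and composing exactly above it. Then $L_{d+1}$ is obtained from the same cut by using $Compose(Q_{s_1},Q_{s_2},N_s)$ at its internal nodes. Lemma 2 gives $|L_d-L_{d+1}|\le1/(hr)$. The two losses in the statement are $L_0$ and $L_h$. ∎

**Lemma 4** (Thinning). *A summary can be reduced to at most $rq|J|^2+q$ alarms without changing its signature. The number of operations is polynomial in $r|J|$ and the number of alarms, once the vectors $\phi(\omega)$ are known.*

*Proof.* Multiplying the likelihood of an alarm by a nonnegative scalar multiplies $(\phi(\omega),v_\omega)$ by that scalar, because $\bar u$ depends only on the silent outcome. While these vectors are linearly dependent, move the multipliers along a dependence until one becomes zero, and delete that alarm. This preserves $\Phi$ and $\sum_{\omega\ne0}v_\omega$, and hence also (1). ∎

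## 4 Observation Selection in BNs

We now apply the scheme to BOSS. As far as possible we follow the notation of [12]:

- $\mathbf X=\{X_1,\dots,X_n\}$, with $n\ge4$, is the set of Boolean state variables of a BN;
- $\mathbf X_H\ne\emptyset$ and $\mathbf X_M$ are the hypotheses and the measurable variables;
- $Y_i$, for $X_i\in\mathbf X_M$, is a Boolean test whose only parent is $X_i$;
- $\zeta_i=\Pr(Y_i=1\mid X_i=0)$, and $\zeta_{max}=\max_i\zeta_i$;
- $T(E)$ is the sum of the nonnegative costs of the tests in $E$, and $B\ge0$ is the budget.

**Definition 4.1** (BOSS). *A set $E$ of tests is feasible if $T(E)\le B$. The problem is to find a feasible set that maximizes*

$$\hat R(E)=\mathbb E\Big[\max_{X_i\in\mathbf X_H}\Pr(X_i=1\mid\text{results of }E)\Big].$$

We denote an optimal set by $E^*$. A *false alarm* is a positive test whose variable is not a true hypothesis. Let $F(E)$ be the expected number of false alarms in $E$. It is additive over tests and at most $|E|$. The *restricted false positive* property of [12] includes the assumption $\mathbf X_M\subseteq\mathbf X_H$, under which $F(E)\le n\zeta_{max}$.

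### 4.1 Limits on accuracy

Exact BOSS is NP-hard [12]. We show that hardness persists at inverse polynomial error. We use the fact that, under ETH, *Vertex Cover* on graphs with $\mu$ edges has no algorithm with running time $2^{o(\mu)}$ [6].

**Theorem 1** (Hardness of approximating BOSS). *Consider out-trees of height two with $\mathbf X_M\subseteq\mathbf X_H$ and $n\zeta_{max}\le1$.*

*(a) For every constant $\alpha>0$, it is NP-hard to achieve additive error $n^{-\alpha}$.*

*(b) Under ETH, no polynomial time algorithm achieves additive error $(\log n)^{-9}$.*

By (a), even the error $\epsilon+n^{1-\alpha}\zeta_{max}$ is unattainable in time polynomial in the input length and $1/\epsilon$, unless P = NP.

*Proof.* Take a graph without isolated vertices, with edges $e=1,\dots,\mu$, and a target cover size $d$ not exceeding the number of vertices. Let $K\ge1$ be an integer, and put $\lambda=10^{-5}\mu^{-2}$ and $\zeta=\lambda/K$.

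*Construction.* All variables except the root are hypotheses. Each child of the root is false if the root is false, and is true with probability $1/4$ otherwise. There are three kinds of children.

- Each edge $e$ has $K$ *probes*. The test of a probe costs 1. It is positive with probability $\zeta$ if the probe is false, and $(1+2e/\mu)\zeta$ if it is true.
- Each vertex $v$ has a child $W_v$. Its test costs $K\mu+1$, has no false positives, and is positive with probability $\lambda$ if $W_v$ is true.
- One further child $W_0$ has no test.

The budget is $d(K\mu+1)+K\mu$. Call a set *full* if it consists of all probe tests and exactly $d$ vertex tests. Every feasible set extends to a full set, and adding tests cannot reduce $\hat R$.

Choose the prior of the root so that its posterior odds are 1 when all tests of a full set are negative. This prior is the same for all full sets, and has polynomial length.

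Put $\rho_e=1+e/(2\mu)$ for $0\le e\le\mu$. If the only positive test of a full set is a probe of $e$, the posterior odds of the root are

$$o_e=\frac{\rho_e(1-\zeta)}{1-\rho_e\zeta}\in[1,2].$$

The value $o_0=1$ corresponds to no positive test. Distinct $o_e$ differ by at least $1/(2\mu)$. Hence the numbers $x_e=o_e/(4+4o_e)$ lie in $[1/8,1/6]$ and differ by at least $1/(72\mu)$. Define

$$\ell_e(x)=1-x_e^2/2-(1-x_e)x .$$

Then

$$\ell_e(x_e)-\ell_{e'}(x_e)=(x_e-x_{e'})^2/2>\lambda\qquad(e\ne e'). \tag{6}$$

For each edge $e$ at $v$, give $W_v$ an unmeasurable child that is true with probability $\ell_e(W_v)$. Give $W_0$ one such child, using $\ell_0$. Now $K\le n\le8K\mu$, so $n\zeta_{max}\le8\mu\lambda<1$.

*Rewards.* Fix a full set. A positive vertex test gives reward 1, and the probability of this event is the same for all full sets.

Suppose that no vertex test is positive. The probability of each pattern of probe results, and the resulting posterior $4x$ of the root, are also the same for all full sets. An untested $W_v$ has posterior $x$. A tested one has posterior $(1-\beta)x$, where $\beta=3\lambda/(4-\lambda)\in[3\lambda/4,\lambda]$.

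A grandchild for $e$ thus has posterior $\ell_e(x)$, plus a bonus $(1-x_e)\beta x\le\lambda$ if its parent was tested. Grandchildren have posterior above $1/2$, while children of the root have posterior at most $1/2$. There are three cases.

- If no probe is positive, (6) shows that the reward is $\ell_0(x_0)$.
- If exactly one probe is positive, and it belongs to $e$, the reward is $\ell_e(x_e)$, plus the bonus exactly when the tested vertices cover $e$. The bonus is at least $\lambda/13$. For each $e$ this case has probability at least $\lambda(1-\frac32\mu\lambda-d\lambda)\ge\lambda/2$.
- If several probes are positive, the reward varies by at most $\lambda$ among full sets. This case has probability at most $(\frac32\mu\lambda)^2/2\le2\cdot10^{-5}\lambda$.

So every full set that gives a vertex cover beats every full set that does not, by at least $\lambda^2/26-2\cdot10^{-5}\lambda^2\ge\lambda^2/30=\Omega(\mu^{-4})$. An algorithm with smaller error decides *Vertex Cover*.

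For (a) take $K=\mu^{\lceil5/\alpha\rceil}$, so that $n^{-\alpha}\le\mu^{-5}$. For (b) take $K=2^{\lceil\sqrt\mu\rceil}$. Then $(\log n)^{-9}\le\mu^{-4.5}$, and polynomial time means $2^{O(\sqrt\mu)}$. ∎

### 4.2 Approximation in networks of bounded treewidth

Assume that the moral graph of the BN has treewidth at most a constant $w$, and put $q=2^{3w+3}$. Trees of any degree have $w=1$. Running times count arithmetic operations and comparisons, and hidden constants depend only on $w$.

**Theorem 2** (Approximation quality of RLC with signatures). *Given $\epsilon\in(0,1)$ and an integer $\Lambda\ge2$, a deterministic algorithm finds a feasible set $E$ such that*

$$\hat R(E)\ge\hat R(E^\circ)-\epsilon\qquad\text{for every feasible }E^\circ\text{ with }F(E^\circ)\le\Lambda .$$

*Its running time is $n\cdot2^{O(\Gamma^{6q+1})}$, where $\Gamma=\epsilon^{-1}\log(\epsilon^{-1}\Lambda\log n)$.*

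**Corollary** (Almost linear time). *Let $\alpha=1/(12q+4)$ and $\epsilon\ge(\log n)^{-\alpha}$. If $F(E^*)\le2^{(\log n)^\alpha}$, a feasible set with $\hat R(E)\ge\hat R(E^*)-\epsilon$ can be found in time $n^{1+o(1)}$. In particular, this applies when*

- *$\mathbf X_M\subseteq\mathbf X_H$ and $n\zeta_{max}\le2^{(\log n)^\alpha}$; or*
- *the noise is arbitrary and the budget admits at most $2^{(\log n)^\alpha}$ tests.*

The corollary follows by taking $\Lambda=\lceil2^{(\log n)^\alpha}\rceil$. Then $\Gamma=O((\log n)^{2\alpha})$, so $\Gamma^{6q+1}=o(\log n)$.

**Theorem 3** (Fully polynomial variant). *A feasible set $E$ with $\hat R(E)\ge\hat R(E^*)-\epsilon-F(E)$ can be found deterministically in time $n(\epsilon^{-1}\log n)^{O(q)}$.*

We prove the two theorems together. The first step is to put the network into the form of Section 3.

Take the decomposition described in Section 2. For each $X_i$, attach a new leaf with bag $\{X_i\}$ to the highest bag containing $X_i$. Each bag receives at most $3w+3$ new leaves. By copying bags and adding empty leaves, we make every internal node binary while keeping $n_0=O(n)$ and $h=O(\log n)$.

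Let $Z_s$ encode the values in bag $s$, padded to $q$ states. By the junction tree factorization, the $Z_s$ form an out-tree BN, whose matrices are computable in linear time [3]. Rows for states of probability zero are filled in arbitrarily.

Let $r=\lceil9/\epsilon\rceil$. Choose

$$\gamma=\frac1{3r(\Lambda+1)},\quad m=r^q\quad\text{for Theorem 2;}\qquad \gamma=1,\quad m=1\quad\text{for Theorem 3.}$$

In both cases let $k$ be the least integer such that

$$\kappa:=\Big(1+\frac1{2r}\Big)^{-k}\le\frac\gamma{2mhr}. \tag{7}$$

A set $E$ determines the leaf summaries. At the leaf of $X_i$ with $Y_i\in E$, the silent likelihood is $\Pr(Y_i=0\mid Z_s)$, and there is one alarm, with likelihood $(1-\gamma)\Pr(Y_i=1\mid Z_s)$. Every other leaf has only a silent outcome, with likelihood $\mathbf 1$. At the leaf of a hypothesis $X_i$, each list holds one forecast, the indicator of $X_i=1$. At other leaves the lists are empty.

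A *plan* $P$ is a set $E$ together with a selection at every internal node. Let $L(P)$ be the loss obtained by exact composition.

**Lemma 5** (Loss and reward).

*(a) Every plan $P$ with test set $E$ satisfies $1-\hat R(E)\le L(P)+\gamma F(E)+2/r$.*

*(b) Every set $E$ has a plan $P$ with $L(P)\le1-\hat R(E)+4/r$.*

*Proof.* For a list of $j$ numbers in $[0,1]$ with maximum $p$ (zero if the list is empty), we claim

$$1-p-\frac1r-j\kappa\;\le\;\bar g\;\le\;1-p+\frac3r. \tag{8}$$

At least $r(1-p)-1$ thresholds satisfy $t\ge p+1/r$, and for them $g_t\ge1-j\kappa$. At most $r(1-p)+2$ thresholds satisfy $t>p-1/r$, and for all the others $g_t\le\kappa\le1/r$. This proves (8).

Let $\nu$ be the number of positive results in $E$. Let $p_i$ be the posterior of hypothesis $X_i$, and let $p^*=\max_ip_i$. Let $A$ be the set of hypotheses whose forecasts survive. The discount does not affect posteriors, so the cut experiment at the leaves gives

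$$L(P)=\mathbb E\big[(1-\gamma)^\nu\,\bar g\big((p_i)_{i\in A}\big)\big],\qquad\text{with }0^0=1. \tag{9}$$

Call a node silent if no test in its subtree is positive. At most $h\nu$ internal nodes are not silent. The set $A$ comes from the lists of the maximal silent subtrees and of the positive leaves. Hence $|A|\le m(h\nu+1)$.

(a) Since $\nu(1-\gamma)^\nu\le1/\gamma$, inequality (7) gives $(1-\gamma)^\nu|A|\kappa\le1/r$. By (8) and (9),

$$\mathbb E[(1-\gamma)^\nu(1-p^*)]\le L(P)+2/r .$$

Given all results, each positive test is a false alarm with probability at least $1-p^*$. Therefore

$$\mathbb E\big[(1-(1-\gamma)^\nu)(1-p^*)\big]\le\gamma\,\mathbb E[\nu(1-p^*)]\le\gamma F(E).$$

Adding the two inequalities proves (a).

(b) If $\gamma=1$, only the all-negative result contributes to (9). Keep a best hypothesis for that result in the lists of all ancestors of its leaf, and apply (8).

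Now let $m=r^q$. For a hypothesis $X_i$ below $s$, let $\ell_{s,i}$ be its iterated lift to $s$ through silent outcomes. Each coordinate of a lift (2) is a weighted average or zero, so lifting does not increase distances in the maximum norm.

We choose sets $N_s$ from the root downwards. Start with those members of the parent's set that lie below $s$, or with the empty set at the root. Extend this to a maximal set of hypotheses below $s$ whose vectors $\ell_{s,i}$ are pairwise more than $1/r$ apart. The starting set is already separated at $s$, because lifting does not increase distances.

Since $[0,1]^q$ is covered by $r^q$ cubes of side $1/r$, we have $|N_s|\le m$. Also $N_s\subseteq N_{s_1}\cup N_{s_2}$, and a hypothesis leaf keeps its own hypothesis. These sets therefore define selections.

Fix a result of positive probability and a hypothesis $X_i$. If its own test is positive, then $i\in A$. Otherwise let $s$ be the highest silent node on the path from its leaf to the root. Then $N_s\subseteq A$, and some $j\in N_s$ has $\ell_{s,j}$ within $1/r$ of $\ell_{s,i}$. The posteriors $p_i$ and $p_j$ are the averages of these two vectors under the posterior of $Z_s$. Thus $p_j\ge p_i-1/r$.

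It follows that $\max_{j\in A}p_j\ge p^*-1/r$. Now (8) and (9) prove (b). ∎

An entry of the RPP at $s$ consists of a plan for the subtree of $s$ and a summary. Let $n_s$ be the number of leaves of this subtree. For an entry with test set $E$, put $F_s=F(E)+n_s/n_0$. This quantity is additive under composition and lies in $[1/n_0,n+1]$. The *key* of the entry is its signature together with $\lfloor\log_{1+1/h}F_s\rfloor$.

---

**Algorithm 1**: method RLC with signatures

**Input**: a node $s$. **Output**: the RPP of its subtree.

1. If $s$ is a leaf, return its untested entry and, if it has a test, its tested entry.
2. Compute the RPPs of the two children.
3. For every pair of their entries and every selection $N$, form a candidate by joining the plans and applying *Compose*.
4. Among candidates with the same key, keep one of least cost $T$.
5. Thin the kept summaries by Lemma 4, and return the entries.

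---

At the root, discard entries whose cost exceeds $B$. For Theorem 2, also discard those with $F(E)>3(\Lambda+1)$. Output the test set of a remaining entry whose summary has least loss.

*Proof of Theorems 2 and 3.* Let $E^\circ$ be a set as in Theorem 2, or let $E^\circ=E^*$ for Theorem 3. Let $P^\circ$ be its plan from Lemma 5(b).

We follow $P^\circ$ through the tables. At a leaf, take the entry that agrees with $E^\circ$. At an internal node, compose the two entries already taken, using the selection of $P^\circ$, and take the entry that was kept for this candidate's key. The selection is available because signatures record the lengths of silent lists.

These replacements never increase cost, and each level increases $F_s$ by a factor of at most $1+1/h$. The resulting root entry is therefore feasible, and its expected number of false alarms is at most $3(F(E^\circ)+1)$. So it is not discarded. By Lemma 3, its summary $Q'$ satisfies $L(Q')\le L(P^\circ)+1/r$.

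Let $(P,Q)$ be the output entry, with test set $E$. Applying Lemma 3 to the entries from which it was built gives

$$L(P)\le L(Q)+\frac1r\le L(Q')+\frac1r\le L(P^\circ)+\frac2r\le1-\hat R(E^\circ)+\frac6r .$$

By Lemma 5(a),

$$\hat R(E)\ge\hat R(E^\circ)-\frac8r-\gamma F(E).$$

For Theorem 2 we have $\gamma F(E)\le1/r$, and for Theorem 3 we have $\gamma=1$. Since $9/r\le\epsilon$, both guarantees follow.

It remains to bound the running time. For Theorem 2,

$$k=O(\Gamma),\qquad\log(1/\delta)=O(\epsilon\Gamma),\qquad m=O(\Gamma^q),\qquad|J|=O(\Gamma^{3q}).$$

A key consists of $O(m+r|J|^2)$ numbers, each with $2^{O(\epsilon\Gamma)}$ possible values. So there are $2^{O(\Gamma^{6q+1})}$ keys, and the floors in a key can be found by comparisons. Each pair of entries has at most $4^m$ selections.

After thinning, a summary has $\Gamma^{O(q)}$ outcomes, each with at most $n_s$ forecasts. Composing a candidate, computing its key and thinning it therefore take $n_s\Gamma^{O(q)}$ operations. Since $\sum_sn_s\le n_0(h+1)$ and $h=2^{O(\Gamma)}$, the total is $n\cdot2^{O(\Gamma^{6q+1})}$.

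For Theorem 3, all alarms have zero likelihood, so $\Phi=0$ and need not be computed. A key has $O(q)$ remaining coordinates, each with $(\epsilon^{-1}\log n)^{O(1)}$ possible values. Storing plans by pointers gives the stated time. ∎

For rational input, the numbers used have polynomial length. Each stored alarm is an actual test result, with its true forecasts and with its true likelihood vector multiplied by a scalar weight. Thinning determines the new weights from a linear system with independent columns of polynomial length, whose right side is bilinear in the children's weights. A common denominator at a node is thus the product of those at its children and one integer of polynomial length. Over the whole tree these lengths add, so they remain polynomial in the input length and $\Gamma$.

## 5 Summary

We replaced the error $\epsilon+n\zeta_{max}$ of [12] by $\epsilon$, for up to $2^{(\log n)^\alpha}$ expected false alarms and $\epsilon\ge(\log n)^{-\alpha}$. The running time is almost linear, and the result holds for all Boolean networks of bounded treewidth. For trees with $\mathbf X_M\subseteq\mathbf X_H$ and $n\zeta_{max}\le1$, Theorems 1 and 2 show that, under ETH, the best additive error attainable in polynomial time is $(\log n)^{-\Theta(1)}$.

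The constants in our exponents are large, and we make no claim of practical efficiency. When the expected number of false alarms is a power of $n$, our time bound is only quasi-polynomial, and we do not know whether a polynomial time scheme exists in that range. The Gaussian problem of [12] is not addressed here.
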